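# Exponential Forgetting Restores the Validity of Conformal Prediction under Regime Switching and Random Changepoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal predictors for time series forget old calibration instances, either by downweighting or by discarding them. The known bounds on the resulting coverage gap are informative when the distribution changes much more slowly, or much more quickly, than the predictor forgets. We show that exponential forgetting closes the gap for every speed and size of change in two standard models. In the first, the data switch between two unknown distributions with arbitrary stationary timing. In the second, changepoints occur with an unknown constant hazard, and each draws a new distribution at random. In both models, weighted conformal prediction with weights $\rho^{\text{lag}}$ and $n$ calibration instances errs with probability at most $\epsilon/\rho+\rho^n$, although its total variation bound can be close to one. If each new instance instead replaces a uniformly random calibration instance, the calibration and test instances become *exactly exchangeable*. Every conformal predictor is then valid, including dependence-aware hyperrectangles and predictors that fit their score to the calibration set. Conversely, every non-exponential weight profile leaves a gap that does not vanish, and the usual sliding window can have an error rate of order $\epsilon\ln(1/\epsilon)$. Beyond the two models, we obtain multiplicative bounds, and a gap that is quadratic in the rate of change when the changes are reversible.

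**Keywords:** Conformal prediction; non-exchangeability; multi-target regression; regime switching; changepoints.

## 1. Introduction

Conformal prediction guarantees coverage when the calibration and test instances are exchangeable (Vovk et al., 2022). For series whose distribution changes, two remedies are common. *Reweighting* gives recent instances more weight (Barber et al., 2023), and *refreshing* replaces the oldest calibration instance by the newest (Xu and Xie, 2021).

Schlembach et al. (2026) combine both remedies with three corrections for multi-target regression. These are the Bonferroni correction (`nmtCP`), a data-driven allocation of significance levels (`WDCP-MT`), and a dependence-aware correction (`WMax-Rank`). They bound the coverage gaps by total variation distances and observe excess errors for all three methods after each change. They also note that a change of dependence alone, or serial dependence across their calibration split, can enlarge the bounds. They compare constant, linear and exponential weights and leave the choice of weights open.

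This raises a basic question. If the calibration set regularly contains several distributions, must coverage be lost? We show that it need not be, and that the answer depends on how the predictor forgets. Our contributions are as follows.

- We prove that exponential weights give an error probability of at most $\epsilon/\rho+\rho^n$ under two-regime switching and under random changepoints. The bound does not involve the distributions or the rate of change.
- We prove that refreshing at random makes the data exactly exchangeable in both models. This validates every conformal predictor, without a stability assumption.
- We bound the coverage gap of random refreshing for general regime processes.
- We show that the exponential profile is the only one for which the gap vanishes. Among persistent finite Markov chains, our changepoint model is the only one for which random refreshing restores exchangeability.

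Section 2 introduces the models and earlier work. Sections 3 and 4 treat reweighting and refreshing, respectively, and Section 5 contains the converse results. Section 6 discusses their scope, and Section 7 concludes. The longer proofs are in the appendices.

## 2. Background

This section reviews conformal prediction, the existing guarantees without exchangeability, and the two models.

### 2.1. Conformal Prediction for Multi-target Regression

Let $Z^{(t)}=(\mathbf X^{(t)},\mathbf Y^{(t)})$, $t\in\mathbb Z$, be instances with labels in $\mathbb R^m$. A predictor maps $n$ calibration instances and a test input to a region $\Gamma^\epsilon$. It *errs* if the test label lies outside $\Gamma^\epsilon$, and its *coverage gap* is $\mathsf P(\text{error})-\epsilon$. We call it *valid under exchangeability* if the gap is at most zero whenever the $n+1$ instances are exchangeable.

A hyperrectangular predictor thresholds one nonconformity score per output. The Bonferroni correction uses fixed levels with $\sum_j\epsilon_j\le\epsilon$, and `WDCP-MT` selects such levels on half of the calibration set. `Max-Rank` (Timans et al., 2025) calibrates the maximum of the dimension-wise ranks. In the forms given by Schlembach et al. (2026), all three are valid under exchangeability.

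### 2.2. Non-exchangeability and Conformal Prediction

Barber et al. (2023) bound the gap of a weighted predictor by

$$\sum_i\tilde w_i\,\mathsf d_{\mathsf{TV}}(\mathbf A,\mathbf A^{\rightleftarrows i}),\tag{1}$$

where $\tilde w_i$ are the normalised weights, $\mathbf A$ is the score vector, and $\mathbf A^{\rightleftarrows i}$ has the $i$th score and the test score swapped. This bound is small if little changes within the memory of the predictor. Halkiewicz (2026) likewise studies the window length under local stationarity.

A second line of work requires the memory to be long compared with the dependence (Oliveira et al., 2024; Zhai et al., 2026). For stationary $\beta$-mixing data, Barber and Pananjady (2025) obtain the gap $\min_\tau\{\tau/(n+1)+2\beta(\tau)\}$. Jiang et al. (2026) allow fitted scores under a stability assumption. Neither line gives a small gap when regimes last about as long as the memory.

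Adaptive conformal inference controls the long-run error rate of any sequence through feedback on the level (Gibbs and Candès, 2021), but it does not restore exchangeability. Nettasinghe et al. (2023) obtain exact validity for hidden Markov models when the states of the calibration sequence are observed.

### 2.3. Regime Switching and Random Changepoints

We use the following assumptions.

**(A1)** The nonconformity score function is fixed in advance.

**(A2)** There is an unobserved stationary *regime process* $(R^{(t)})_{t\in\mathbb Z}$ on a standard Borel space. Given this process, the instances are independent and $Z^{(t)}\sim P_{R^{(t)}}$.

The distributions $P_r$ are arbitrary and unknown. They may differ in their marginals, in their dependence structure, or in their support. We consider two models for the regimes.

**(S)** *Switching.* The regime process takes two values. Its law is otherwise arbitrary.

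**(C)** *Changepoints.* At each step the regime is kept with probability $1-\lambda$ and is otherwise drawn afresh from a distribution $\nu$. Both $\lambda\in(0,1)$ and $\nu$ are unknown.

Model (S) includes two-state Markov switching (Hamilton, 1989), seasonality with a random phase, and long memory. It also includes gradual stationary drift along the mixtures $(1-\pi_t)P_0+\pi_tP_1$. Model (C) is the usual model of Bayesian changepoint analysis (Yao, 1984; Adams and MacKay, 2007) and allows infinitely many regimes.

The bound (1) can be vacuous in these models. In (C), let the regime be the score itself and let $\nu$ be continuous. Equal scores then occur only in contiguous runs, and swapping the test score with the score at lag $i\ge2$ destroys this pattern with probability at least $(1-\lambda)(1-(1-\lambda)^{i-2})$. Hence (1) is close to one if $\lambda$ is small and the memory is much longer than $1/\lambda$.

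Several ideas from outside conformal prediction are related to ours. Mannor et al. (2007) show that a forecaster tracking recent outcomes is asymptotically weakly calibrated on binary sequences. Rinott and Rotar (1997) use the reversibility of stationary chains with unit steps. The stick-breaking weights of the Dirichlet process (Sethuraman, 1994) are the exponential weights of Poisson segments, and they are in size-biased order. Pitman and Yor (1996) prove a size-biasing identity for self-similar sets, of which Equation (10) below is a discrete relative. To our knowledge, the finite-sample results for conformal prediction are new.

## 3. Exponential Reweighting

We first analyse the predictor of Barber et al. (2023) without modification.

### 3.1. Implementation of Exponential Reweighting

Index the scalar scores by their lag, so that $A_0$ is the test score and $A_1,\dots,A_n$ are the calibration scores. Let $R_i$ be the regime at lag $i$. For weights $w_0,\dots,w_n$ with normalised values $\tilde w_i$, the region consists of the labels whose score is at most

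$$\mathsf Q_{1-\epsilon}\Big(\sum_{i=1}^n\tilde w_i\delta_{A_i}+\tilde w_0\delta_{+\infty}\Big),$$

where $\mathsf Q$ denotes the quantile. The predictor errs if and only if

$$p:=\sum_{i=0}^n\tilde w_i\,\mathbf 1\{A_i\ge A_0\}\le\epsilon.\tag{2}$$

Exponential reweighting uses $w_i=\rho^i$ with $0<\rho<1$. For multi-target regression, `nmtCP` applies this rule to each output.

### 3.2. Coverage Gap of Exponential Reweighting

**Theorem 1** *Assume (A1), and let the scores satisfy (A2) with (S) or (C). For all $n\ge1$ and $\epsilon,\rho\in(0,1)$, exponential reweighting satisfies*

$$\mathsf P(\text{error})\le\frac\epsilon\rho+(1-\epsilon)\rho^n.\tag{3}$$

*The bound has the following consequences.*

*(i) Hyperrectangles. Suppose that the scores of each output $j$ satisfy the assumptions with their own regime process, and that output $j$ uses the level $\epsilon_j$ and the decay $\rho_j$. Then the joint error probability is at most $\sum_j(\epsilon_j/\rho_j+\rho_j^n)$.*

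*(ii) Deterministic switching. For every fixed two-valued regime sequence, the expected number of errors in $T$ consecutive predictions is at most $(T+n)(\epsilon/\rho+\rho^n)$.*

*(iii) Tightness. If the scores are almost surely distinct, the coverage is at most $(1-\epsilon+\tilde w_0)/\rho+\rho^n$.*

**Proof** *(Sketch.)* Both models satisfy an exact identity that moves the role of the test instance to lag $i$ with coefficient $w_i-w_{i+1}$. For exponential weights this coefficient is $(1-\rho)w_i$. The error probability is therefore bounded by a multiple of the total weight of the scores that look extreme, and this weight is bounded deterministically. Appendix A gives the complete proof. ■

For example, $\rho=0.99$, $n=1000$ and $\epsilon=0.1$ give an error probability below $0.1011$, however often and however strongly the distribution changes. If $\rho^n<\epsilon$, running the predictor at the level $\rho(\epsilon-\rho^n)$ makes it valid at level $\epsilon$.

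## 4. Random Refreshing

Theorem 1 needs a fixed score, whereas `Max-Rank` and `WDCP-MT` learn part of their score from the calibration set. To cover such methods, we implement exponential forgetting through the choice of the calibration set.

### 4.1. Implementation of Random Refreshing

Algorithm 1 keeps $n$ calibration slots. It differs from a sliding window only in which instance it discards. The update rule is known in data stream mining as exponentially biased reservoir sampling (Aggarwal, 2006).

> **Algorithm 1:** Random refreshing
>
> **Input:** a conformal predictor; $n$ filled calibration slots; level $\epsilon$
>
> **for** each time $t$ **do**
>
> 1. Apply the predictor to the $n$ slots and $\mathbf X^{(t)}$, ignoring the time stamps.
> 2. Observe $\mathbf Y^{(t)}$ and draw $J_t$ uniformly from $\{1,\dots,n\}$, independently of everything else.
> 3. Overwrite slot $J_t$ with $Z^{(t)}$.

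In the *steady state*, the algorithm has run since the infinite past, so slot $i$ holds the instance from time $\max\{s<t:J_s=i\}$. If it was started $T$ steps ago from arbitrary contents, it agrees with the steady state except with probability at most $n(1-1/n)^T$. This amount is then added to the error bounds below.

### 4.2. Coverage Gap of Random Refreshing

**Theorem 2** *Assume (A2) with (S) or (C). In the steady state, for every $n\ge1$, the $n$ calibration instances and the test instance are exchangeable. Hence every predictor that is valid under exchangeability satisfies $\mathsf P(\text{error})\le\epsilon$. This includes `Max-Rank`, `WDCP-MT` with equal weights, and full conformal prediction with any symmetric fitting algorithm.*

**Proof** Let $\mathbf x=(x_1,\dots,x_n)$ be the regimes in the slots and $y$ the regime of the test instance. Given $(\mathbf x,y)$, the instances are independent with laws $P_{x_1},\dots,P_{x_n},P_y$. It therefore suffices to show that $(\mathbf x,y)$ is exchangeable.

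*Model (S).* Call the regimes $0$ and $1$, and let $C_t=\sum_ix_i$ at time $t$. The process $C_t$ is stationary and changes by at most one per step. Since $\mathsf P(C_t\ge c)=\mathsf P(C_{t+1}\ge c)$, the steps $c-1\to c$ and $c\to c-1$ are equally likely. For $1\le c\le n$, this reads

$$\mathsf P(y=1,\,C_t=c-1)\,\frac{n+1-c}{n}=\mathsf P(y=0,\,C_t=c)\,\frac cn.$$

Equivalently,

$$\mathsf P(y=1,\,C_t=c-1)\Big/\binom n{c-1}=\mathsf P(y=0,\,C_t=c)\Big/\binom nc.$$

The law of $(\mathbf x,y)$ is invariant under permutations of the slots, because the $J_t$ are independent and uniform. Thus all binary vectors with $c$ ones have the same probability.

*Model (C).* Put $\theta=n\lambda/(1-\lambda)$. A Pólya sequence draws its $(i+1)$st term, given the terms $x_1,\dots,x_i$, from $(\theta\nu+\sum_{l\le i}\delta_{x_l})/(\theta+i)$. Such a sequence is exchangeable (Blackwell and MacQueen, 1973).

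Let $J$ be the slot written last. The pair $(\mathbf x,J)$ is a Markov chain, because $x_J$ is the most recent regime. Suppose that $\mathbf x$ is a Pólya sequence and that $J$ is uniform and independent of $\mathbf x$. Given $\mathbf x$, the next regime $y$ then has the law

$$\frac{1-\lambda}n\sum_{i=1}^n\delta_{x_i}+\lambda\nu=\frac{\theta\nu+\sum_i\delta_{x_i}}{\theta+n}.$$

So $(\mathbf x,y)$ is a Pólya sequence of length $n+1$. By its exchangeability, overwriting any fixed slot with $y$ again gives a Pólya sequence of length $n$. The new contents are therefore independent of the new slot index, and the supposed law is invariant.

Start a copy of the chain from this law $T$ steps before the test. Since $x_J\sim\nu$, its subsequent regimes follow (C). Once all slots have been overwritten, its vector $(\mathbf x,y)$ is the same function of the regimes and slot draws as in the steady state. The two laws thus differ by at most $n(1-1/n)^T$ in total variation. Letting $T\to\infty$ proves the claim. ■

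The second argument is a form of the reversibility of the Moran model with parent-independent mutation. Outside (S) and (C), exchangeability can fail, but the gap remains controlled. Write $H_n=\sum_{i=1}^n1/i$.

**Theorem 3** *Assume (A2). Let the predictor be valid under exchangeability and symmetric in the calibration instances. In the steady state, the following hold.*

*(i) If $c_r$ is the number of the $n+1$ instances that belong to regime $r$, then*

$$\mathsf P(\text{error})\le\mathsf E\sum_r\min\Big\{\frac{c_r}{n+1},\,\epsilon\Big\}.$$

*In particular, the error probability is at most $k\epsilon$ for $k$ regimes, whatever their timing.*

*(ii) Suppose that $(R^{(0)},R^{(1)})$ and $(R^{(1)},R^{(0)})$ have the same law. Suppose also that, for any two distinct times, the regime changes at both with probability at most $\mu^2$. Then*

$$\mathsf P(\text{error})\le\epsilon\big(1+4(\mu n)^2H_n(H_n+1)\big).$$

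The proof is in Appendix B. Part (ii) covers every reversible Markov chain that leaves each state with probability at most $\mu$.

## 5. Necessity of the Assumptions

This section shows what happens for other weights and for other regime processes. The proofs are in Appendix C.

### 5.1. Other Weight Functions

A *weight profile* is a bounded, nonincreasing, right-continuous probability density $\psi$ on $[0,\infty)$. At scale $h$ it gives the weights $w_i=\psi(i/h)$ for $0\le i\le n_h$, where $n_h/h\to\infty$ as $h\to\infty$. Constant and linear weights correspond to $\psi=\mathbf 1_{[0,1)}$ and $\psi(s)=2(1-s)_+$.

**Theorem 4** *Fix $\epsilon\in(0,1)$ and a weight profile $\psi$. Let $g_h$ be the supremum of the coverage gap at scale $h$ over all score sequences satisfying (A2) and (S). If $\psi$ is an exponential density, then $\limsup_{h\to\infty}g_h\le0$. Otherwise, $\liminf_{h\to\infty}g_h>0$.*

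For the sliding window, the loss is not even bounded by a multiple of $\epsilon$.

**Proposition 5** *Use equal weights on the last $n$ instances, and let $\epsilon=k/(n+1)$ with $1\le k\le n$. Let the scores be continuous, with every score of regime $1$ larger than every score of regime $0$.*

*(i) If the regimes alternate in blocks of length $n+1$ with a uniform phase, then*

$$\mathsf P(\text{error})\ge\frac\epsilon2\ln\frac e\epsilon-\frac1{2(n+1)}.$$

*(ii) If the regime switches independently with probability $\mu$ at each step, then*

$$\mathsf P(\text{error})\ge\epsilon(1-\mu)^n\Big(1+\frac{\mu n}2\ln\frac1\epsilon\Big).$$

For $\epsilon=0.05$ and large $n$, the bound in (i) is about $0.10$. For $0<\mu<1/2$, the process in (ii) belongs to both (S) and (C). For $\epsilon<e^{-2}$, its gap is of first order in $\mu n$, in contrast to Theorem 3(ii).

### 5.2. Other Regime Processes

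**Proposition 6** *Let the regimes form a stationary irreducible Markov chain on a finite set with at least two states. Suppose that it stays in each state with probability greater than $1/2$. If random refreshing makes the regimes of the $n+1$ instances exchangeable for $n=1$ and for $n=2$, then the chain satisfies (C).*

This parallels the characterisation of reversible Fleming–Viot processes by Li et al. (1999).

## 6. Discussion

The excess errors that Schlembach et al. (2026) observe after a change do not disappear under exponential forgetting. Conditionally on the regimes, some periods have too many errors and others have too few. Our results show that these deviations cancel, up to the small remainder in (3) for reweighting and exactly for random refreshing. A total variation bound cannot detect this, because it ignores their signs.

The two implementations suit different multi-target problems. If the outputs change at different times, Theorem 1(i) validates `nmtCP` with a separate decay for each output, even when there are $2^m$ joint regimes. If the outputs share a regime process, Theorem 2 also permits the tighter corrections. It covers changes of dependence alone. It also covers runs of identical scores, which arise in (C) when the $P_r$ are point masses and which defeat a random split of a sliding window.

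Random refreshing has a cost, since the mean lag of a calibration instance is $n$ rather than $(n+1)/2$. If labels arrive with a delay, one can keep a separate calibration set for each residue class of the time index, because both models are preserved by subsampling.

The results have limits. Coverage is averaged over the regime process, or over time in Theorem 1(ii), so it is not guaranteed at a given time after a given change. Assumption (A2) excludes serial dependence within a regime. Theorem 1 does not cover `WMax-Rank` itself, whose ranks depend on the calibration set.

## 7. Conclusion

This paper studies how conformal predictors should forget. Under two-regime switching and random changepoints, exponential weights are valid up to a factor $1/\rho$ and a truncation term, and random refreshing restores exchangeability. No other weight profile closes the gap. Within these models, the rate of forgetting can therefore be chosen for the size of the regions, without knowing the rate of change.

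It remains open to describe all non-Markov regime processes for which Theorem 2 holds, and to extend Theorem 1 to scores fitted on the weighted calibration set.

## Appendix A. Proof of Theorem 1: Coverage Gap of Exponential Reweighting

Both models are preserved by time reversal, so the process $(R_i)$, indexed by lag, again satisfies (S) or (C). We prove an identity for its moments, turn this into an identity for functions of binary sequences, and apply the latter to the weighted rank.

### A.1. A Moment Identity

Let $a$ and $b$ be bounded measurable functions of the regime. For integers $s_1\le\dots\le s_k$, define

$$M_l(\mathbf s)=\mathsf E\Big[b(R_{s_l})\prod_{i\ne l}a(R_{s_i})\Big].$$

For strictly increasing $\mathbf s$ and $0\le l\le k$, put $\mathbf s^{[l]}=(s_1,\dots,s_l,s_{l+1}-1,\dots,s_k-1)$.

**Lemma A1** *Under (S) or (C), every strictly increasing $\mathbf s$ satisfies*

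$$\sum_{l=1}^{k-1}\big(M_l(\mathbf s^{[l]})-M_{l+1}(\mathbf s^{[l]})\big)=M_1(\mathbf s)-M_k(\mathbf s).\tag{4}$$

**Proof** *Model (S).* If $a$ is constant, both sides vanish by stationarity. Otherwise $b$ is a linear combination of $a$ and $1$, and (4) is linear in $b$. For $b=a$, the moment $M_l$ does not depend on $l$, so both sides vanish. For $b=1$, let

$$u_l=\mathsf E\Big[\prod_{i<l}a(R_{s_i})\prod_{i>l}a(R_{s_i-1})\Big].$$

The $l$th summand is $u_l-u_{l+1}$, so the sum is $u_1-u_k$. Here $u_k=M_k(\mathbf s)$, and $u_1=M_1(\mathbf s)$ by stationarity.

*Model (C).* Let $\Pi$ be the projection onto the constants in $L^2(\nu)$, let $\Pi^\perp=I-\Pi$, and put $q=1-\lambda$. The $d$-step transition operator is $\Pi+q^d\Pi^\perp$ for every $d\ge0$. With $z_i=q^{s_{i+1}-s_i}$,

$$M_l=\big\langle1,\;f_1(\Pi+z_1\Pi^\perp)f_2\cdots(\Pi+z_{k-1}\Pi^\perp)f_k\big\rangle,$$

where $f_l=b$, the other $f_i$ equal $a$, and functions act by multiplication.

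Regard $M_l$ as a polynomial that is affine in each $z_i$. At $z_l=1$ the factors $f_l$ and $f_{l+1}$ are adjacent and commute, so $M_l=M_{l+1}$. Hence $M_l-M_{l+1}=(1-z_l)\Delta_l$, where $\Delta_l$ is the value of this difference at $z_l=0$. Passing from $\mathbf s$ to $\mathbf s^{[l]}$ replaces $z_l$ by $z_l/q$. The right side of (4) minus the left side is therefore $(q^{-1}-1)\sum_lz_l\Delta_l$. We show that this sum is the zero polynomial.

A set $I\subseteq\{1,\dots,k-1\}$ divides $\{1,\dots,k\}$ into blocks of consecutive indices by linking $i$ to $i+1$ for $i\in I$. The coefficient of $z_I=\prod_{i\in I}z_i$ in $M_l$ is the product, over the blocks $\{u,\dots,v\}$, of the Boolean cumulants

$$\langle1,f_u\Pi^\perp f_{u+1}\cdots\Pi^\perp f_v\rangle.$$

For a block of size $c$, denote this number by $\kappa_c$ if all factors equal $a$. Denote it by $\kappa_c'$ if the first or the last factor is replaced by $b$. These two placements give the same value, since all the operators are self-adjoint.

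The coefficient of $z_I$ in $z_l\Delta_l$ is zero unless $l\in I$. In that case it is the coefficient of $z_{I\setminus\{l\}}$ in $M_l-M_{l+1}$. If $l$ is the $i$th link of a block of size $c$, this equals

$$\kappa_i'\kappa_{c-i}-\kappa_i\kappa_{c-i}'$$

times a factor that depends only on the other blocks. The expression changes sign under $i\mapsto c-i$, so the contributions of the links of each block sum to zero. ■

### A.2. Moving the Test Instance

Let $0\le a\le1$. Given the regimes, let $\xi_0,\xi_1,\dots$ be independent Bernoulli variables with means $a(R_i)$. For $\Phi:\{0,1\}^{\mathbb N_0}\to\mathbb R$, define

$$D_i\Phi=\Phi(\xi_0,\dots,\xi_{i-1},1,0,\xi_{i+1},\xi_{i+2},\dots)-\Phi(\xi_0,\dots,\xi_{i-1},0,1,\xi_{i+1},\xi_{i+2},\dots).$$

Thus $\xi_i$ is replaced by two entries, and all later entries move back by one place.

**Lemma A2** *Under (S) or (C), every $\Phi$ that depends on finitely many coordinates satisfies*

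$$\mathsf E\Big[b(R_0)\big(\Phi(1,\xi_1,\xi_2,\dots)-\Phi(0,\xi_1,\xi_2,\dots)\big)\Big]=\sum_{i\ge0}\mathsf E\big[b(R_i)\,D_i\Phi\big].\tag{5}$$

**Proof** Both sides are linear in $\Phi$ and vanish for constants. It suffices to take $\Phi(\eta)=\eta_{s_1}\cdots\eta_{s_k}$ with $0\le s_1<\dots<s_k$. The left side is then $\mathbf 1\{s_1=0\}M_1(\mathbf s)$.

On the right side, term $i$ vanishes unless $i$ or $i+1$ belongs to $\mathbf s$. There are three cases.

- If $i=s_l$ and $i+1\notin\mathbf s$, the term is $M_l(\mathbf s^{[l]})$.
- If $i\notin\mathbf s$ and $i+1=s_l$, it is $-M_l(\mathbf s^{[l-1]})$.
- If $i=s_l$ and $i+1=s_{l+1}$, it is zero. So is $M_l(\mathbf s^{[l]})-M_{l+1}(\mathbf s^{[l]})$, because entries $l$ and $l+1$ of $\mathbf s^{[l]}$ coincide.

The right side therefore equals

$$\sum_{l=1}^{k-1}\big(M_l(\mathbf s^{[l]})-M_{l+1}(\mathbf s^{[l]})\big)+M_k(\mathbf s)-\mathbf 1\{s_1\ge1\}M_1(\mathbf s^{[0]}).$$

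By Lemma A1 and stationarity, this is $\mathbf 1\{s_1=0\}M_1(\mathbf s)$. ■

### A.3. Proof of the Theorem

*Step 1: finitely many scores.* Choose nondecreasing maps with finite ranges that eventually separate any two given scores. The value of $p$ computed from the mapped scores eventually equals the original value. By Fatou's lemma, it suffices to prove (3) for scores in a finite set.

*Step 2: the test term.* Let $K=\epsilon\sum_{i=0}^n\rho^i$ and

$$\Phi(\eta)=\min\Big\{K,\sum_{i=0}^n\rho^i\eta_i\Big\}.$$

For a score value $x$, put $\xi_i=\mathbf 1\{A_i\ge x\}$, $a(r)=P_r(A\ge x)$ and $b_x(r)=P_r(A=x)$. The difference $\Phi(1,\xi_1,\dots)-\Phi(0,\xi_1,\dots)$ is nonnegative, and it equals one if $1+\sum_{i=1}^n\rho^i\xi_i\le K$. By (2), conditional independence and Lemma A2,

$$\mathsf P(\text{error})\le\sum_x\sum_{i\ge0}\mathsf E\big[b_x(R_i)\,D_i\Phi\big].\tag{6}$$

*Step 3: the terms at each lag.* We have $D_i\Phi=0$ for $i>n$ and $D_n\Phi\le\rho^n$. Since $\sum_xb_x=1$, these lags contribute at most $\rho^n$. For $i<n$,

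$$D_i\Phi=\min\{K,V_i+\rho^i\}-\min\{K,V_i+\rho^{i+1}\},\qquad V_i=\sum_{l<i}\rho^l\xi_l+\sum_{i<l<n}\rho^{l+1}\xi_l.$$

This difference is at most $(1-\rho)\rho^i$, and it vanishes if $V_i+\rho^{i+1}\ge K$. Since $V_i\ge\rho\sum_{l<n,\,l\ne i}\rho^l\xi_l$,

$$D_i\Phi\le(1-\rho)\rho^i\,\mathbf 1\Big\{\rho^i+\sum_{l<n,\,l\ne i}\rho^l\xi_l\le K/\rho\Big\}.$$

The indicator does not involve $\xi_i$, so summing against $b_x(R_i)$ substitutes $x=A_i$. Define

$$F=\Big\{i<n:\sum_{l<n}\rho^l\,\mathbf 1\{A_l\ge A_i\}\le K/\rho\Big\}.$$

Then (6) gives

$$\mathsf P(\text{error})\le(1-\rho)\,\mathsf E\sum_{i\in F}\rho^i+\rho^n.\tag{7}$$

*Step 4: the weight of the extreme scores.* We use the deterministic argument of Barber et al. (2023). If $F$ is nonempty, take a member with the smallest score. Its defining sum includes every member of $F$, so $\sum_{i\in F}\rho^i\le K/\rho$. As $(1-\rho)K=\epsilon(1-\rho^{n+1})$, Equation (7) yields (3).

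*Step 5: the consequences.* Part (i) is Boole's inequality.

For (ii), repeat the $T+n$ relevant regimes periodically and choose a uniform phase. The resulting process satisfies (S). Its error probability is the average over $T+n$ phases, of which $T$ are the given predictions.

For (iii), let $p'$ be the value of (2) for the negated scores. Without ties, $p+p'=1+\tilde w_0$, so coverage implies $p'\le1-\epsilon+\tilde w_0$. If this level is below one, apply (3) to $p'$. Otherwise the claim is trivial. ■

## Appendix B. Proof of Theorem 3: General Regime Processes

*Step 1: a consequence of validity.* Fix the regimes of the $n+1$ instances. Let $e_r$ be the error probability when a member of regime $r$ is the test instance. A random ordering of the instances is exchangeable, so

$$\sum_rc_re_r\le\epsilon(n+1).\tag{8}$$

If the regime of the actual test instance has $C$ members, its conditional error probability is therefore at most

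$$\min\{1,\epsilon(n+1)/C\}.\tag{9}$$

*Step 2: part (i).* Let $N_c$ be the number of regimes with $c_r=c$. For $1\le c\le n$, consider the number of regimes that occupy at least $c$ slots.

In one update, the test regime joins them if $C=c$ and an instance of another regime is discarded. This has conditional probability $\mathbf 1\{C=c\}(n+1-c)/n$. Another regime leaves them with conditional probability $c(N_c-\mathbf 1\{C=c\})/n$. By stationarity the two expectations agree, so

$$\mathsf P(C=c)=\frac{c}{n+1}\,\mathsf EN_c.\tag{10}$$

This also holds for $c=n+1$, where $N_c=\mathbf 1\{C=c\}$. Averaging (9) with the probabilities (10) proves (i).

*Step 3: single changes cancel.* Let $0=L_0<L_1<\dots<L_n$ be the lags of the $n+1$ instances. The gaps $G_c=L_c-L_{c-1}$ are the waiting times of a coupon collector. They are independent geometric variables with means $n/(n+1-c)$, and they are independent of the regimes.

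Call $\ell\in\{1,\dots,L_n\}$ a *change* if $R_\ell\ne R_{\ell-1}$, and let $N$ be the number of changes. Put $c(\ell)=c$ when $L_{c-1}<\ell\le L_c$.

Let $e(c;r,r')$ be the error probability minus $\epsilon$ when the test instance and $c-1$ others come from regime $r$ and the remaining instances from $r'$. Define

$$V=\sum_{\text{changes }\ell}e\big(c(\ell);R_{\ell-1},R_\ell\big),\qquad\bar e(c)=\mathsf E\big[e(c;R_0,R_1)\mathbf 1\{R_0\ne R_1\}\big].$$

By (8) and the symmetry of $(R_0,R_1)$, we have $c\,\bar e(c)+(n+1-c)\,\bar e(n+1-c)\le0$. Pairing $c$ with $n+1-c$ gives

$$\mathsf EV=\sum_{c=1}^n\frac{n\,\bar e(c)}{n+1-c}\le0.$$

*Step 4: multiple changes.* Let $X$ be the error probability minus $\epsilon$, given the regimes and lags. If $N=0$, then $X\le0=V$. If $N=1$, then $X=V$. If $N\ge2$ and $\ell_1$ is the most recent change, then (9) and $e\ge-\epsilon$ give

$$X-V\le\frac{\epsilon(n+1)}{c(\ell_1)}+\epsilon(N-1)\le\sum_{\text{changes }\ell<\ell'}\frac{2\epsilon(n+1)}{c(\ell)}.$$

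Taking expectations,

$$\mathsf EX\le2\epsilon\mu^2\sum_{c=1}^n\frac{n+1}c\,\mathsf E[G_cL_n].$$

Since $\mathsf EL_n=nH_n$ and $\operatorname{Var}G_c\le n\,\mathsf EG_c$, we have $\mathsf E[G_cL_n]\le n(H_n+1)\,\mathsf EG_c$. Finally, $\sum_c(n+1)\,\mathsf EG_c/c=2nH_n$, which proves (ii). ■

## Appendix C. Proofs of the Converse Results

### C.1. Proof of Theorem 4

If $\psi(s)=\gamma e^{-\gamma s}$, apply Theorem 1 with $\rho=e^{-\gamma/h}$. Assume from now on that $\psi$ is not exponential.

*Step 1: choosing a frequency.* Let $\hat\psi$ be the characteristic function of $\psi$, and let $L,L'$ be independent with density $\psi$. If $|\hat\psi|^2=\operatorname{Re}\hat\psi$ everywhere, then $L-L'$ is distributed as $L$ with an independent random sign. Hence $|L-L'|$ has the law of $L$. Puri and Rubin (1970) show that the exponential laws are the only absolutely continuous laws with this property. So there is an $\omega$ with

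$$D=|\hat\psi(\omega)|^2-\operatorname{Re}\hat\psi(\omega)\ne0.$$

Let $\sigma$ be the sign of $D$.

*Step 2: the two regimes.* Put $\eta=\min\{\epsilon,1-\epsilon\}/2$. Choose a piecewise linear $f$ on $[0,1]$ with $f(0)=f(1)=0$, $|f'|\le1$, and $f(u)=\eta+\sigma(u-\epsilon)$ near $\epsilon$. In regime $\pm$, let $1-A$ have the distribution function $u\pm f(u)$.

Let $\Theta$ be uniform on $[0,2\pi]$, let $0<\delta<1$, and put $x_i=\delta\cos(\Theta+\omega i/h)$. Given $\Theta$, draw the regimes independently, with regime $+$ at lag $i$ having probability $(1+x_i)/2$. This process satisfies (S). Given $\Theta$, the variables $U_i=1-A_i$ are independent with distribution functions $u+x_if(u)$.

*Step 3: the limiting error.* As $h\to\infty$, we have $\max_i\tilde w_i\to0$ and

$$\sum_i\tilde w_ix_i\to\bar x=\delta\operatorname{Re}\big(e^{\mathrm i\Theta}\hat\psi(\omega)\big).$$

By Chebyshev's inequality, $p$ converges in probability to $U_0+\bar xf(U_0)$. This limit has a continuous law, because $u+\bar xf(u)$ is strictly increasing. The conditional error probability thus tends to $u_*+x_0f(u_*)$, where $u_*+\bar xf(u_*)=\epsilon$.

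For small $\delta$, the point $u_*$ lies in the linear part of $f$ near $\epsilon$, so $f(u_*)=\eta/(1+\sigma\bar x)$. The limiting gap is

$$\eta\,\mathsf E\,\frac{x_0-\bar x}{1+\sigma\bar x}=\eta\sigma\,\mathsf E[\bar x^2-x_0\bar x]+O(\delta^3)=\frac{\eta|D|}2\,\delta^2+O(\delta^3).$$

It is positive for a sufficiently small fixed $\delta$. ■

### C.2. Proof of Proposition 5

The predictor errs exactly when the test score is among the $k$ largest of the $n+1$ scores. If the test instance and $j-1$ others belong to regime $1$, this has probability $\min\{1,k/j\}$. Moreover,

$$\sum_{j=1}^n\min\{1,k/j\}=k-1+k\sum_{j=k}^n\frac1j\ge k-1+k\ln\frac1\epsilon.\tag{11}$$

In (i), each of these cases $j=1,\dots,n$ has probability $1/(2(n+1))$, which gives the claim.

In (ii), the window contains no switch with probability $(1-\mu)^n$, and the error probability is then $\epsilon$. For each $j\le n$, the $j$ most recent instances belong to regime $1$ and the rest to regime $0$ with probability $\mu(1-\mu)^{n-1}/2$. Adding these contributions and using (11) proves (ii). ■

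### C.3. Proof of Proposition 6

For $n=1$, the calibration instance is the previous instance, so exchangeability means that the chain is reversible. Let $\nu$ be its stationary law. Let $\varphi_0=1,\varphi_1,\dots$ be an orthonormal basis of eigenfunctions in $L^2(\nu)$, with eigenvalues $q_a$. Irreducibility and the holding probabilities imply $0<q_a<1$ for $a\ge1$.

For $n=2$, the calibration lags are $1$ and $1+G$, where $\mathsf P(G=j)=2^{-j}$ for $j\ge1$. Put $\gamma_a=\mathsf E\,q_a^G=q_a/(2-q_a)$ and $T_{abc}=\int\varphi_a\varphi_b\varphi_c\,d\nu$. Conditioning on the regime at lag $1$ gives

$$\mathsf E\big[\varphi_a(x_1)\varphi_b(x_2)\varphi_c(y)\big]=T_{abc}\,q_c\,\frac{\gamma_a+\gamma_b}2=T_{abc}\,\frac{\gamma_c(\gamma_a+\gamma_b)}{1+\gamma_c}.$$

Under exchangeability this is symmetric in $a$ and $c$. Clearing denominators yields

$$T_{abc}\,(\gamma_c-\gamma_a)(\gamma_b-\gamma_a\gamma_c)=0.\tag{12}$$

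Suppose that $a,c\ge1$ and $\gamma_a\ne\gamma_c$. Then $T_{a0c}=0$. If $T_{abc}\ne0$ for some $b\ge1$, Equation (12) gives $\gamma_b=\gamma_a\gamma_c<\min\{\gamma_a,\gamma_c\}$. Applying (12) with $a$ and $b$ interchanged gives $\gamma_a=\gamma_b\gamma_c<\gamma_b$, a contradiction. Hence $\varphi_a\varphi_c=0$ for every such pair.

It follows that $\varphi_a^2-1$ is orthogonal to the constants and to all eigenfunctions with another eigenvalue. It is therefore a combination of eigenfunctions with eigenvalue $q_a$, so its product with $\varphi_c$ vanishes. Thus $\varphi_c=\varphi_a^2\varphi_c=0$, which is impossible.

All $q_a$ with $a\ge1$ therefore equal a single number $q$. The transition operator is $qI+(1-q)\Pi$, which is (C) with $\lambda=1-q$. ■
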